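# Should a Bootstrapped Critic See Its Monte Carlo Residual? Divergence, Sharp Thresholds and a Stable Alternative for Linear Critics

Claude

*Autonomous unpublished manuscript*

## Summary

Dual Adaptive Residual Tracking (DART) adds a Monte Carlo residual critic to a bootstrapped base critic. The actor uses their sum, but the base critic never sees the residual. As a result, DART can miss a value function that its two critics jointly represent. We ask whether the residual can safely be fed back into the base.

We answer this for linear critics under a fixed policy on a finite state space. Full feedback can diverge on-policy, and the cause is the bootstrap bias that the residual is meant to correct. We find exactly how much feedback is safe, show that no other choice of linear targets removes the obstruction, and avoid it with a third component.

## Contribution(s)

1. We show that full feedback between critics with nearly the same feature space diverges with a probability that tends to one exponentially in the rank of the bootstrap bias.
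   **Context:** The features differ by sufficiently small Gaussian noise. The stepsize ratio is fixed and avoids a finite exceptional set.

2. We give a necessary and sufficient condition for stability in terms of the feedback gain and the angle between the feature spaces.
   **Context:** The residual is exactly Monte Carlo, and stability is required over all chains, features and stepsize ratios.

3. We prove that a two-critic scheme that keeps every exact solution fixed and never diverges must give both critics the same signal, up to scale.
   **Context:** Signals are fixed linear filters of rewards and predictions, and each critic is stable alone.

4. We give a three-component scheme with a finite-time error bound that needs no angle condition.
   **Context:** The bound is time-averaged and assumes i.i.d. rollouts and small stepsizes.

## Abstract

DART trains a base critic on $\lambda$-returns and a residual critic on Monte Carlo returns. We study what happens when the base bootstraps from their sum, for linear critics, a fixed policy, finitely many states and untruncated on-policy rollouts. Suppose the critics share a feature space up to sufficiently small Gaussian noise, and the bootstrap bias on that space has rank $m\ge1$. For each stepsize ratio outside a finite set, the expected predictions then diverge with probability at least $1-2^{-1-\lfloor m/2\rfloor}$. Feature spaces separated by an angle $\omega$ guarantee stability exactly when $\sin\omega>\gamma(1-\lambda)/(1-\gamma^2\lambda)$, and we find the exact threshold for partial feedback as well. Among schemes built from two individually stable critics and fixed linear filters, preserving exact solutions and never diverging forces proportional learning signals. A third component, which adds the Monte Carlo correction to the critics' target, avoids this obstruction. With i.i.d. rollouts and small stepsizes, it satisfies a time-averaged error bound without any angle condition.

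## 1 Introduction

The DART paper [DART] writes the value estimate as $V_\theta+R_\varphi$. The base $V_\theta$ learns from its own low-variance $\lambda$-returns. The residual $R_\varphi$ slowly fits what the base leaves unexplained in the Monte Carlo return. Information passes only from the base to the residual.

This has a cost. The base spends capacity on structure that the residual already represents, and it bootstraps from uncorrected values. Even when the two critics together can represent every function, DART can converge to the wrong one (Section 4).

The obvious remedy is to compute the base's temporal differences from $V_\theta+R_\varphi$. This looks safe. The data are on-policy, each critic is stable alone, and every exact solution becomes an equilibrium. With identical features, the setting of DART's analysis, it never diverges. We show that this reassurance does not survive a small difference between the features.

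**Divergence (C1).** Feature noise of size $\delta$ creates slow modes in which the two critics nearly cancel. To first order, their growth rates are $\delta$ times the eigenvalues of a Gaussian matrix whose rank is that of the bootstrap bias. Such a matrix is rarely stable (Theorem 3.1).

**Thresholds (C2).** For a Monte Carlo residual, the number
$$\rho=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}\tag{1}$$
determines the safe angles, the safe feedback gains and the worst-case approximation error under full feedback (Theorem 3.2).

**Obstruction and repair (C3).** With two individually stable critics and fixed linear targets, one cannot have different returns, exactness and guaranteed stability together (Theorem 3.3). With a third component one can (Theorem 3.4).

All results concern linear critics and a fixed policy on a finite state space.

### 1.1 Related Work

On-policy linear TD($\lambda$) with one constant $\lambda$ is stable (Tsitsiklis & Van Roy, 1997). The closest negative result we know is Yu's example with a *state-dependent* $\lambda$ (Ghiassian et al., 2017; Yu et al., 2018; see also Chelu et al., 2022). There the multi-step operator loses positive definiteness. We use the same two-state cycle for our lower bounds, but our $\lambda$ is constant over states, and each critic's operator remains positive definite. Theorem 3.1 also goes beyond a counterexample, since it applies to every chain on which the shared features have a bootstrap bias. Antrobius & Zhang (2026) determine exact stability regions for a different algorithm, differential TD.

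Additive value functions appear in permanent and transient memories (Silver et al., 2008; Anand & Precup, 2023) and in boosted fitted Q-iteration (Tosatto et al., 2017). Penedones et al. (2019) constrain TD targets with Monte Carlo confidence intervals. We know of no earlier stability characterization for mutually coupled additive critics with different features and different returns.

Several of our tools are classical. The determinant obstruction is Niederlinski's (1971) test from decentralized control. The angle calculation is related to Wielandt's inequality (Horn & Johnson, 2013), and the approximation bounds use the usual Pythagorean argument for projected equations (see Yu & Bertsekas, 2010). Lemma A.2 uses a Schur-form change of variables in the manner of Edelman (1997). Algorithm 1 is a multiplier method (Arrow et al., 1958), analyzed with a Lyapunov cross term as in Qu & Li (2019).

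## 2 Residual Feedback

**GAE bias formalization.** Let $P$ be the policy's transition matrix and $d^\pi$ a stationary distribution with full support. Rewards are bounded and $\gamma\in(0,1)$. Inner products, norms, adjoints and orthogonal projections $\Pi$ of functions refer to $L^2(d^\pi)$. For a rollout with $s_0\sim d^\pi$, the generalized advantage estimate (GAE; Schulman et al., 2015) built from a function $v$ is
$$\hat A^\lambda(v)=\sum_{\ell\ge0}(\gamma\lambda)^\ell\big(r_\ell+\gamma v(s_{\ell+1})-v(s_\ell)\big).$$
Its conditional mean given $s_0$ is the function $A_\lambda(V^\pi-v)$, where
$$A_\lambda=(I-\gamma\lambda P)^{-1}(I-\gamma P).$$
Thus $-A_\lambda$ is the untruncated form of the bias operator in [DART]. For $\lambda=1$ we have $A_1=I$ and $\hat A^1(v)=G-v(s_0)$, where $G$ is the Monte Carlo return.

**Feedback gain.** The critics are $V_\theta(s)=\theta^\top x(s)$ and $R_\varphi(s)=\varphi^\top y(s)$, written $V_\theta=\Phi\theta$ and $R_\varphi=\Psi\varphi$. Let $\mathcal F$ and $\mathcal R$ be the ranges of $\Phi$ and $\Psi$, and put $X=[\Phi\ \ \Psi]$. For a gain $\kappa\in[0,1]$ and stepsizes $\alpha$ and $\beta=\alpha/K$, each independent rollout gives the simultaneous updates
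$$\theta\leftarrow\theta+\alpha\,x(s_0)\,\hat A^{\lambda}(V_\theta+\kappa R_\varphi),\qquad
\varphi\leftarrow\varphi+\beta\,y(s_0)\,\hat A^{\lambda'}(V_\theta+R_\varphi).\tag{2}$$

DART after warmup is the case $\kappa=0$, $\lambda'=1$. We call $\kappa=1$ *full feedback*. In expectation, full feedback is linear TD with a separate trace parameter for each block of weights.

## 3 Theoretical Results in Linear Settings

**Stability and divergence.** Write $A=A_\lambda$ and $A'=A_{\lambda'}$. The expected weights follow $u_{k+1}=(I-M)u_k+b$ for a constant vector $b$, with
$$M=\begin{pmatrix}\alpha\,\Phi^*A\Phi&\alpha\kappa\,\Phi^*A\Psi\\ \beta\,\Psi^*A'\Phi&\beta\,\Psi^*A'\Psi\end{pmatrix}.\tag{3}$$
An *instance* consists of a chain, rewards and features. It is *regular* if $X$ is injective.

A scheme is *stable* on an instance if all eigenvalues of $M$ have positive real part. Its expected weights then converge for all small enough $\alpha$ at the given $K$.

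It is *divergent* if some eigenvalue has negative real part. Its expected weights then grow exponentially from almost every initialization, however small $\alpha$ is at the given $K$. So do its expected predictions, if the instance is regular or $\kappa=1$ (Appendix A.1).

DART is never divergent, because its matrix is block triangular with positive semidefinite diagonal blocks. Full feedback with $\Phi=\Psi$ is never divergent either: the nonzero eigenvalues of $M$ are those of $\Phi^*(\alpha A+\beta A')\Phi$.

### 3.1 Nearly shared features

Let $U:\mathbb R^d\to L^2(d^\pi)$ be an isometry whose range is the shared feature space. Define
$$\Delta=(U^*AU)^{-1}U^*A-(U^*A'U)^{-1}U^*A'.\tag{4}$$
The vector $\Delta V^\pi$ is the difference between the TD($\lambda$) and TD($\lambda'$) solutions on these features. For $\lambda'=1$, it is the bootstrap bias that DART's residual corrects. We call $m=\operatorname{rank}\Delta$ the *bias rank*. It is zero exactly when there is nothing to correct for any reward function.

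Give the critics the features
$$\Phi=UZ_1+\delta E_1,\qquad\Psi=UZ_2+\delta E_2.\tag{5}$$
Here $Z_i\in\mathbb R^{d\times d_i}$ are fixed matrices of rank $d$. The columns of $E_1$ and $E_2$ are i.i.d. centered Gaussian functions with a nonsingular covariance.

**Theorem 3.1 (Divergence under small feature noise).** *Fix any chain, and let $\kappa=1$ and $\lambda\ne\lambda'$ in $[0,1]$.*

*(a) Suppose $m\ge1$. Fix $K>0$ outside an exceptional set of at most $d$ values, which is empty if $Z_1=Z_2$. With probability at least*
$$1-2^{-1-\lfloor m/2\rfloor}$$
*over $(E_1,E_2)$, the scheme is divergent for all sufficiently small $\delta>0$.*

*(b) Suppose $m=d=d_1=d_2$. With probability at least $1/2$, for all sufficiently small $\delta>0$, the scheme is divergent for all $\alpha,\beta>0$ simultaneously.*

*(c) If the minimal polynomial of $P$ has degree at least $2d$, then $m=d$ for almost every $d$-dimensional shared feature space.*

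*Proof.* See Appendices A.2 and A.3. ∎

Part (c) applies whenever $P$ has at least $2d$ distinct eigenvalues. For a generic shared space of dimension $64$ on such a chain, the probability in (a) is at least $1-2^{-33}$.

### 3.2 Exact stability thresholds

We say that a regular instance has *angle at least* $\omega\in(0,\pi/2]$ if $|\langle f,g\rangle|\le\cos\omega\,\|f\|\|g\|$ for all $f\in\mathcal F$ and $g\in\mathcal R$.

**Theorem 3.2 (Safe gains and angles).** *Let $\lambda<\lambda'=1$, and define $\rho$ by (1). Scheme (2) is stable for all $\alpha,\beta>0$ on all instances of angle at least $\omega$ if and only if*
$$1-\kappa t>\rho\sqrt{1-\kappa(2-\kappa)t}\qquad\text{for all }t\in[0,\cos^2\omega].\tag{6}$$
*If the inequality is strictly reversed at some such $t$, then a two-state instance of angle at least $\omega$, with one feature per critic, is divergent for all $\alpha,\beta>0$. Moreover:*

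*(a) For $\kappa=1$, condition (6) is $\sin\omega>\rho$.*

*(b) Condition (6) holds for every $\omega>0$ if and only if*
$$\kappa<\kappa^\star:=\frac{2\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}.$$

*(c) For $\kappa=1$ and $\sin\omega>\rho$, the equilibrium prediction $\hat V$ on any instance of angle at least $\omega$ satisfies*
$$\|\hat V-V^\pi\|\le\Big(1-\frac{\rho^2}{\sin^2\omega}\Big)^{-1/2}\operatorname{dist}(V^\pi,\mathcal F+\mathcal R).$$
*This constant is attained on a four-state chain.*

*Proof.* See Appendix A.4. ∎

**Remark (near-Monte Carlo residuals).** DART's experiments take $\lambda'$ slightly below one. Let $\lambda<\lambda'$, and let $\rho'$ be (1) evaluated at $\lambda'$. Full feedback is always stable if $\sin\omega>\rho+\rho'$. It can diverge if $\sin\omega<(\rho-\rho')/(1-\rho\rho')$. Both facts are proved in Appendix A.4.

### 3.3 No choice of linear targets suffices

Gains below $\kappa^\star$ are safe, but only $\kappa=1$ keeps every exact solution fixed. One might hope that a better-designed target achieves both.

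A *linear two-critic scheme* updates $\theta$ by $\alpha x(s_0)S_1$ and $\varphi$ by $\beta y(s_0)S_2$, where
$$S_i=\sum_{\ell\ge0}\big(u_{i\ell}\,r_\ell-p_{i\ell}\,V_\theta(s_\ell)-q_{i\ell}\,R_\varphi(s_\ell)\big).\tag{7}$$
The coefficients are real and absolutely summable. They may depend on $\gamma$ but not on the instance. This class contains (2), truncated GAE, $n$-step returns and their mixtures. Stability and divergence are defined through the mean recursion, as before.

The scheme is *exact* if, on every regular instance, both expected updates vanish whenever $V_\theta+R_\varphi=V^\pi$. It is *individually stable* if, on every regular instance, each critic is stable while the other is held fixed.

**Theorem 3.3 (Exactness and stability force one signal).** *For an exact, individually stable linear two-critic scheme, exactly one of the following holds.*

1. *$S_1=cS_2$, coefficient by coefficient, for a constant $c>0$. The scheme is then stable on every regular instance.*
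2. *There is a regular instance with one feature per critic on which the scheme is divergent for all $\alpha,\beta>0$.*

*Proof.* See Appendix A.5. ∎

In the first case the pair is a single critic with two stepsizes. In particular, if such a scheme never diverges and its residual learns from Monte Carlo returns, then its base cannot bootstrap at all.

### 3.4 Correcting the target

Theorem 3.3 suggests giving both critics the same signal and letting the Monte Carlo return enter elsewhere. We add a function $C_\xi=\Psi\xi$ that shifts their common target and is not part of the prediction. Write $w=(\theta,\varphi)$, $z(s)=(x(s),y(s))$ and $V_w=Xw$.

**Algorithm 1: Monte Carlo target correction**

1. Initialize $w_0$ and $\xi_0$. For $k=0,1,\dots$, repeat steps 2–4.
2. Draw a fresh rollout with $s_0\sim d^\pi$ and return $G$.
3. Set $w_{k+1}=w_k+\alpha\,z(s_0)\big(\hat A^\lambda(V_{w_k})+C_{\xi_k}(s_0)\big)$.
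4. Set $\xi_{k+1}=\xi_k+(\alpha/K)\,y(s_0)\big(G-V_{w_k}(s_0)\big)$.

**Theorem 3.4 (Guarantees without an angle condition).** *Assume $\|z(s)\|_2\le1$ for all $s$, and $\Psi^*\Psi\succeq\mu I$ with $\mu>0$. The spaces $\mathcal F$ and $\mathcal R$ may intersect.*

*(a) The mean recursion has an equilibrium $(w^\star,\xi^\star)$. The vector $\xi^\star$ and the prediction $\hat V=V_{w^\star}$ are unique, and*
$$\Pi_{\mathcal R}(\hat V-V^\pi)=0,\qquad\|\hat V-V^\pi\|\le(1-\rho^2)^{-1/2}\operatorname{dist}(V^\pi,\mathcal F+\mathcal R).$$

*(b) Put $c_0=(1-\gamma)/(1-\gamma\lambda)$ and*
$$\sigma_\lambda^2=\mathbb E\big\|z(s_0)\big(\hat A^\lambda(\hat V)+C_{\xi^\star}(s_0)\big)\big\|_2^2,\qquad
\sigma_{\rm MC}^2=\mathbb E\big\|y(s_0)\big(G-\hat V(s_0)\big)\big\|_2^2.$$
*For all $K\ge1$, $0<\alpha\le c_0\mu/48$ and $n\ge1$,*
$$\frac1n\sum_{k<n}\mathbb E\|V_{w_k}-\hat V\|^2\le\frac1{c_0}\left[\frac{1.1\big(\|w_0-w^\star\|_2^2+K\|\xi_0-\xi^\star\|_2^2\big)}{\alpha n}+4.5\,\alpha\sigma_\lambda^2+\frac{3\alpha}{K}\sigma_{\rm MC}^2\right].$$

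*Proof.* See Appendix A.6. ∎

As in DART, the equilibrium error is orthogonal to the residual features, and the Monte Carlo noise is damped by $K$. Unlike DART's, the equilibrium is exact whenever $V^\pi\in\mathcal F+\mathcal R$.

## 4 Worked Examples

The following values come from the formulas above. For $\gamma=0.99$ and the range of base parameters recommended in [DART], Theorem 3.2 gives:

| $\lambda$ | $\rho$ | Critical angle for full feedback | Critical gain $\kappa^\star$ |
|---|---|---|---|
| 0.90 | 0.84 | 57° | 0.70 |
| 0.95 | 0.72 | 46° | 0.82 |
| 0.97 | 0.60 | 37° | 0.89 |

For a concrete instance, let two states alternate deterministically and take $\lambda'=1$. The base feature has values $(3,1)$, the residual feature has values $(1,0)$, and $V^\pi=(1,0)$. Together the features span all functions. By Lemma A.1, $A=c(I-\rho P)$ with $c>0$.

- **DART is stable but inexact.** Its equilibrium has $\theta=(3-\rho)/(10-6\rho)$, and the residual repairs only the first state. For $\gamma=0.99$ and $\lambda=0.95$, the prediction is about $(1,\,0.40)$.
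- **Full feedback diverges.** We have $\det M=\alpha\beta c(1-3\rho)/4$, which is negative in every row of the table.
- **Algorithm 1 has the exact equilibrium $(1,0)$.** Theorem 3.4 applies after rescaling the features.

Freezing the targets does not rescue full feedback here. Suppose each critic takes several small expected gradient steps toward its frozen target, or fits that target exactly. This multiplies each row of $M$ by a positive number, so the determinant stays negative. It also stays negative if small self-loops are added to make the chain aperiodic.

## 5 Limitations

We do not analyze neural critics or a changing policy, and we report no experiments. Returns are untruncated, except that Theorem 3.3 also covers truncation.

Theorem 3.1 is a small-noise result. The admissible range of $\delta$ depends on the instance and the draw, and the instability we exhibit grows at a rate of order $\delta$, so it may be slow to appear. Theorem 3.2 is a worst-case statement, and particular instances can be stable beyond its thresholds. Theorem 3.3 does not cover schemes that adapt their coefficients or orthogonalize their features.

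Algorithm 1 needs an extra weight vector. Its bound carries the factor $1/c_0$ and a transient that grows with $K$. We do not claim that it has lower error than DART on every instance.

## A Proofs

### A.1 Preliminaries

The following is an elementary case of von Neumann's inequality.

**Lemma A.1.** *Let $a=\gamma\lambda$ and $c=1/(1+\rho a)$. Then $A_\lambda=c(I-\rho W)$, where $W=(P-aI)(I-aP)^{-1}$ has norm at most one. Consequently*
$$\langle f,A_\lambda v\rangle\ge c\big(\langle f,v\rangle-\rho\|f\|\|v\|\big),\qquad\langle v,A_\lambda v\rangle\ge c_0\|v\|^2.\tag{8}$$
*On a $P$-invariant subspace where $P^2=I$, we have $W=P$.*

*Proof.* Since $\rho=(\gamma-a)/(1-\gamma a)$, we have $c(a+\rho)=\gamma$. Hence $c(I-aP)-c\rho(P-aI)=I-\gamma P$, which is the stated identity. Stationarity and Jensen's inequality give $\|P\|\le1$, so
$$\|(I-aP)v\|^2-\|(P-aI)v\|^2=(1-a^2)\big(\|v\|^2-\|Pv\|^2\big)\ge0.$$
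Thus $\|W\|\le1$. Finally, $c(1-\rho)=c_0$, and $P^2=I$ implies $P(I-aP)=P-aI$. ∎

The inequalities (8) also hold for complex functions with the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

**Meaning of divergence.** Let $\ell$ be a left eigenvector with $\ell M=\zeta\ell$ and $\operatorname{Re}\zeta<0$. Each step multiplies $\ell u_k-\ell b/\zeta$ by $1-\zeta$, whose modulus exceeds one. This quantity is nonzero for almost every $u_0$.

If $X$ is injective, $\ell u_k$ is a linear function of the prediction $Xu_k$. The same holds for $\kappa=1$, because $\ell=\zeta^{-1}\ell M$ and
$$M=\begin{pmatrix}\alpha\Phi^*A\\ \beta\Psi^*A'\end{pmatrix}X.\tag{9}$$

We will repeatedly use the fact that a real matrix with negative determinant has a negative real eigenvalue.

### A.2 Gaussian matrices are rarely stable

Call a matrix *stable* if all its eigenvalues have positive real part.

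**Lemma A.2.** *Let $N$ be a real $m\times m$ matrix with i.i.d. centered Gaussian columns of nonsingular covariance. With probability at least $1-2^{-1-\lfloor m/2\rfloor}$, it has an eigenvalue with negative real part.*

*Proof.* The density $p$ of $N$ depends only on $NN^\top$, so $p(NO)=p(N)$ for orthogonal $O$. Almost surely the eigenvalues are distinct and lie off the imaginary axis, since the discriminant and $\det(N\otimes I+I\otimes N)$ are nonzero polynomials in $N$.

Let $n_j(N)$ be the number of real $j$-dimensional invariant subspaces. Let $\pi_j$ be the probability that exactly $j$ eigenvalues have negative real part. We claim that
$$\mathbb E\big[n_j(N)\,\mathbf 1\{N\text{ stable}\}\big]\le\pi_j.\tag{10}$$
For $j=0$ this is an equality. It is also one for $j=m$, because $-N$ has the law of $N$.

Let $0<j<m$. Consider pairs $(N,\mathcal W)$ in which $\mathcal W$ is a $j$-dimensional invariant subspace of $N$. Locally on the Grassmannian, choose a smooth orthogonal matrix $Q(\mathcal W)$ whose first $j$ columns span $\mathcal W$. Then
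$$N=QTQ^\top,\qquad T=\begin{pmatrix}T_{11}&T_{12}\\0&T_{22}\end{pmatrix}.$$
With $\Omega=Q^\top dQ$, we have $Q^\top(dN)Q=dT+\Omega T-T\Omega$. The lower-left block of this matrix is $\Omega_{21}T_{11}-T_{22}\Omega_{21}$, which does not involve $dT$. The entries of $\Omega_{21}$ define the invariant volume $d\mathcal W$ on the Grassmannian. The Jacobian of $(T,\mathcal W)\mapsto N$ is therefore the absolute determinant of this Sylvester map. It equals $\prod_{i,l}|a_i-b_l|$, where $a_i$ and $b_l$ are the eigenvalues of $T_{11}$ and $T_{22}$.

By the area formula, the left side of (10) equals
$$\iint p(QTQ^\top)\,\mathbf 1\{T_{11},T_{22}\text{ stable}\}\prod_{i,l}|a_i-b_l|\;dT\,d\mathcal W.\tag{11}$$
Almost every matrix counted by $\pi_j$ has exactly one invariant subspace for which $-T_{11}$ and $T_{22}$ are stable. So $\pi_j$ is given by the same integral with that condition in the indicator.

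In the integral for $\pi_j$, substitute $T_{11}\mapsto-T_{11}$. This multiplies $N$ on the right by the orthogonal matrix $I-2\Pi_{\mathcal W}$, so it preserves $p$. Hence $\pi_j$ equals (11) with $\prod|a_i+b_l|$ in place of $\prod|a_i-b_l|$.

The $a_i$ are closed under conjugation, so $\prod|a_i+b_l|=\prod|\bar a_i+b_l|$. On the domain of integration,
$$|\bar a_i+b_l|^2-|a_i-b_l|^2=4\operatorname{Re}a_i\operatorname{Re}b_l>0.$$
This proves (10).

Now sum (10) over even $j$. The right side becomes $\Pr(\det N>0)$, which is $1/2$ by the symmetry of changing one column's sign. For the left side, form $\lfloor m/2\rfloor$ disjoint pairs of eigenvalues, each either conjugate or both real. Distinct unions of pairs give distinct even-dimensional real invariant subspaces. Therefore $2^{\lfloor m/2\rfloor}\Pr(N\text{ stable})\le1/2$. ∎

### A.3 Proof of Theorem 3.1

We use the following perturbation result (Kato, 1976, Chapter II, §2.3). Let $T(\delta)=T_0+\delta T_1+\delta^2T_2$ be square matrices, and let $0$ be a semisimple eigenvalue of $T_0$ with spectral projection $Q_0$. The eigenvalues of $T(\delta)$ that tend to zero are $\delta\zeta_j+o(\delta)$, where the $\zeta_j$ are the eigenvalues of $Q_0T_1Q_0$ on the range of $Q_0$, counted with multiplicity.

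**The unperturbed operator.** By (9), the nonzero eigenvalues of $M$ are those of
$$T(\delta)=\alpha\Phi\Phi^*A+\beta\Psi\Psi^*A'.$$
Put
$$B_1=U^*AU,\quad B_2=U^*A'U,\quad D_1=\alpha Z_1Z_1^\top,\quad D_2=\beta Z_2Z_2^\top.$$
All four are invertible, the first two by (8). We have $T_0=UJ$, where $J=D_1U^*A+D_2U^*A'$.

The determinant of $JU/\beta=KZ_1Z_1^\top B_1+Z_2Z_2^\top B_2$ is a polynomial of degree $d$ in $K$. Its positive roots form the exceptional set. If $Z_1=Z_2$ there are none, since $KB_1+B_2$ is positive definite.

Fix a nonexceptional $K$. Then $L^2(d^\pi)=\operatorname{ran}U\oplus\ker J$, and $T_0$ is invertible on the first summand and zero on the second. The second is nontrivial because $m\ge1$ and $\Delta U=0$. So $0$ is a semisimple eigenvalue, with
$$Q_0=I-U(JU)^{-1}J,\qquad Q_0U=0,\qquad\Delta Q_0=\Delta.$$

**The slow modes.** Take $v\in\ker J$ and put $\eta=D_1U^*Av=-D_2U^*A'v$. By (4), $\Delta v=H\eta$, where
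$$H=(D_1B_1)^{-1}+(D_2B_2)^{-1}=(D_1B_1)^{-1}(JU)(D_2B_2)^{-1}$$
is invertible. Write $Z_i^+=Z_i^\top(Z_iZ_i^\top)^{-1}$. Since $Q_0U=0$,
$$\begin{aligned}Q_0T_1v&=Q_0\big(\alpha E_1Z_1^\top U^*Av+\beta E_2Z_2^\top U^*A'v\big)\\&=Q_0\big(E_1Z_1^+-E_2Z_2^+\big)H^{-1}\Delta v.\end{aligned}$$

The matrix obtained by stacking $Z_1^+$ above $-Z_2^+$ has full column rank. Write it as $OS$, where $O$ has orthonormal columns and $S$ is invertible. Then $\Gamma=[E_1\ E_2]O$ has $d$ i.i.d. nondegenerate Gaussian columns, and
$$Q_0T_1Q_0=Q_0\Gamma SH^{-1}\Delta.$$
The nonzero eigenvalues of this operator are those of $N_0=SH^{-1}\Delta\Gamma$.

Let the columns of $O_1\in\mathbb R^{d\times m}$ be an orthonormal basis of the deterministic space $\operatorname{ran}(SH^{-1}\Delta)$. Since $N_0=O_1O_1^\top N_0$, its nonzero eigenvalues are those of
$$N=(O_1^\top SH^{-1}\Delta)(\Gamma O_1).$$
The first factor is deterministic and surjective. The second has $m$ i.i.d. nondegenerate Gaussian columns. Thus Lemma A.2 applies to $N$.

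If $N$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta<0$, then $M$ has the eigenvalue $\delta\zeta+o(\delta)$. This proves (a).

**Part (b).** Fix any nonexceptional $K$. The matrix $M$ is now $2d\times2d$, and $N$ is $d\times d$ and almost surely invertible. Of the eigenvalues of $M$, $d$ tend to those of $JU$, and the other $d$ are $\delta\zeta_j+o(\delta)$ with $\zeta_j$ the eigenvalues of $N$. Hence
$$\det M=\delta^d\big(\det(JU)\det N+o(1)\big).$$
The leading coefficient is negative with probability $1/2$. By (3), the sign of $\det M$ does not depend on $\alpha$ or $\beta$.

**Part (c).** Suppose $\Delta^*\eta=0$ with $\eta\ne0$. Then $A^*UB_1^{-\top}\eta=A'^*UB_2^{-\top}\eta$, so $[U\ \ DU]$ is not injective, where
$$D=(A'^*)^{-1}A^*=(I-\gamma\lambda'P^*)(I-\gamma\lambda P^*)^{-1}.$$
It therefore suffices to show that $[U\ \ DU]$ is injective for almost every subspace. This property does not depend on the basis and amounts to the nonvanishing of a polynomial in the basis vectors, so one example is enough.

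Since $\lambda\ne\lambda'$, we can solve for $P^*=\gamma^{-1}(\lambda'I-\lambda D)^{-1}(I-D)$. So $D$ and $P^*$ generate the same algebra, and the minimal polynomial of $D$ has degree at least $2d$. Hence there is a $v$ for which $v,Dv,\dots,D^{2d-1}v$ are independent. The span of $v,D^2v,\dots,D^{2d-2}v$ is the required example. ∎

### A.4 Proof of Theorem 3.2

**Sufficiency.** Suppose $M$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\le0$ and complex eigenvector $(p,q)$. Put $f=\Phi p$, $g=\Psi q$ and $(\cdot,\cdot)=\operatorname{Re}\langle\cdot,\cdot\rangle$. Pairing the two block rows of the eigenvalue equation with $p$ and $q$ gives
$$(f,A(f+\kappa g))\le0,\qquad(g,f+g)\le0.\tag{12}$$
If $f=0$, the second inequality gives $g=0$, which is impossible. So we may normalize $\|f\|=1$.

Put $t=-(f,g)$. The second inequality and the angle condition give $\|g\|^2\le t\le\cos\omega\,\|g\|$. Hence $t\in[0,\cos^2\omega]$, and
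$$\|f+\kappa g\|^2=1-2\kappa t+\kappa^2\|g\|^2\le1-\kappa(2-\kappa)t.$$
By (8) and (6),
$$(f,A(f+\kappa g))\ge c\Big(1-\kappa t-\rho\sqrt{1-\kappa(2-\kappa)t}\Big)>0,$$
which contradicts (12).

**Necessity.** On the two-state cycle, $P$ is the reflection across the line of constant functions, and $A=c(I-\rho P)$. Fix $t\in[0,\cos^2\omega]$. Give the critics unit features $f$ and $g$ with $\langle f,g\rangle=\sqrt t$, and put $h=f-\kappa\sqrt t\,g$. Then $\langle f,h\rangle=1-\kappa t>0$ and $\|h\|^2=1-\kappa(2-\kappa)t$.

Rotate the pair $(f,g)$ until $f+h/\|h\|$ is constant. Then $Ph=\|h\|f$, and
$$\frac{\det M}{\alpha\beta}=\langle f,Ah\rangle=c\Big(1-\kappa t-\rho\sqrt{1-\kappa(2-\kappa)t}\Big).\tag{13}$$
If (6) fails at $t$, this is nonpositive, so $M$ is not stable. If the inequality is strictly reversed, $M$ has a negative eigenvalue for all $\alpha,\beta>0$.

**Parts (a) and (b).** For $\kappa=1$, (6) reads $\sqrt{1-t}>\rho$. This gives (a), and it shows that (6) fails for small $\omega$. For $\kappa=0$, (6) always holds.

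For $0<\kappa<1$, put $s=1-\kappa(2-\kappa)t$. By the AM–GM inequality,
$$\frac{1-\kappa t}{\sqrt s}=\frac{1-\kappa+s}{(2-\kappa)\sqrt s}\ge\frac{2\sqrt{1-\kappa}}{2-\kappa},$$
with equality at $t=1/(2-\kappa)<1$. The right side exceeds $\rho$ exactly when $\kappa/(2-\kappa)<\sqrt{1-\rho^2}$, that is, when $\kappa<\kappa^\star$.

**Part (c).** Put $\varepsilon=\hat V-V^\pi$ and $\tau=\rho/\sin\omega$. At equilibrium, $\varepsilon\perp\mathcal R$ and $A\varepsilon\perp\mathcal F$. Write $v=\Pi_{\mathcal F+\mathcal R}\,\varepsilon=f+g$ with $f\in\mathcal F$ and $g\in\mathcal R$. The angle condition gives $\|f\|\le\|v\|/\sin\omega$. By (8),
$$\|v\|^2=\langle v,\varepsilon\rangle=\langle f,\varepsilon\rangle\le\rho\|f\|\|\varepsilon\|\le\tau\|v\|\|\varepsilon\|.$$
Therefore $\operatorname{dist}(V^\pi,\mathcal F+\mathcal R)^2=\|\varepsilon\|^2-\|v\|^2\ge(1-\tau^2)\|\varepsilon\|^2$.

For equality, take orthonormal vectors $e_1,e_2,e_3$ and set
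$$f=\sin\omega\,e_1+\cos\omega\,e_2,\qquad g=e_2,\qquad\varepsilon=\tau e_1+\sqrt{1-\tau^2}\,e_3.$$
On the four-state cycle, $P$ acts as a reflection on the plane spanned by the constant and alternating functions. Embed the configuration isometrically so that the unit vectors $f$ and $\varepsilon$ are mirror images in this plane.

Use $f$ and $g$ as the features, and choose the rewards $-(I-\gamma P)\varepsilon$, so that $V^\pi=-\varepsilon$. Then $\langle g,\varepsilon\rangle=0$ and $\langle f,A\varepsilon\rangle=c(\tau\sin\omega-\rho)=0$. The equilibrium is thus $\hat V=0$. Its error is $1$, while the distance from $V^\pi$ to $\mathcal F+\mathcal R$ is $\sqrt{1-\tau^2}$. ∎

**Proof of the remark.** Let $\kappa=1$. An eigenvalue with nonpositive real part gives $v=f+g\ne0$ with $(f,Av)\le0$ and $(g,A'v)\le0$. Apply (8) to both inequalities and add:
$$\|v\|^2\le\big(\rho\|f\|+\rho'\|g\|\big)\|v\|\le\frac{\rho+\rho'}{\sin\omega}\|v\|^2.$$
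This is impossible if $\sin\omega>\rho+\rho'$.

On the two-state cycle, $A$ and $A'$ are self-adjoint and positive definite. In orthonormal coordinates,
$$\det M=\alpha\beta\,\det A'\,\det[A'^{-1}Af,\ g]\,\det[f,\ g].$$
The operator $A'^{-1}A$ is a positive multiple of $I-\tilde\rho P$, where $\tilde\rho=(\rho-\rho')/(1-\rho\rho')$. For the features used in (13), the sign of $\det M$ is therefore that of (13) with $\tilde\rho$ in place of $\rho$. At $t=\cos^2\omega$ it is negative when $\sin\omega<\tilde\rho$. ∎

### A.5 Proof of Theorem 3.3

Let $u_i(\zeta)=\sum_\ell u_{i\ell}\zeta^\ell$, and define $p_i$ and $q_i$ likewise. Put $a_i(\zeta)=(1-\gamma\zeta)u_i(\zeta)$. The conditional mean of $S_i$ given $s_0$ is the function
$$a_i(P)V^\pi-p_i(P)V_\theta-q_i(P)R_\varphi.$$
Two absolutely summable series that agree at the transition matrix of every deterministic cycle of length at least three are identical. Indeed, they agree at all roots of unity, and hence on the unit circle by continuity.

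**Exactness.** On such a cycle, take independent functions $h,h_1,h_2$. Give the base the features $h,h_1$ and the residual the feature $h_2$. Choose rewards and weights with $V^\pi=V_\theta=h$ and $R_\varphi=0$. Exactness gives
$$\langle h_i,(a_i(P)-p_i(P))h\rangle=0,\qquad i=1,2.$$
Independent triples are dense, so $p_i(P)=a_i(P)$. Exchanging the roles of the critics gives $q_i(P)=a_i(P)$. Hence $p_i=q_i=a_i$ as series.

Write $\mathsf A_i=a_i(P)$. Individual stability with a single feature gives $\langle f,\mathsf A_if\rangle>0$ for all $f\ne0$, on every chain with at least two states.

**The determinant.** With a base feature $f$ and a residual feature $g$, the matrix of the mean recursion has determinant $\alpha\beta\,\mathsf D(f,g)$, where
$$\mathsf D(f,g)=\langle f,\mathsf A_1f\rangle\langle g,\mathsf A_2g\rangle-\langle f,\mathsf A_1g\rangle\langle g,\mathsf A_2f\rangle.$$
This vanishes when $f$ and $g$ are parallel. If it is negative somewhere on some cycle, that instance is regular and alternative 2 holds.

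Otherwise $\mathsf D\ge0$ on every cycle. Since $\mathsf D(f,f)=0$, the derivative of $\mathsf D(f,\cdot)$ vanishes at $f$ in every direction $h$:
$$\langle f,\mathsf A_1f\rangle\langle f,\mathsf A_2h\rangle-\langle f,\mathsf A_2f\rangle\langle f,\mathsf A_1h\rangle=0.$$
So $\mathsf A_1^*f$ is a positive multiple of $\mathsf A_2^*f$ for every $f\ne0$. Every nonzero vector is then an eigenvector of $(\mathsf A_2^*)^{-1}\mathsf A_1^*$, which must be a positive scalar $c$.

Applying this to constant functions gives $c=a_1(1)/a_2(1)$, independently of the cycle. Hence $a_1=ca_2$ as series, and therefore $S_1=cS_2$.

**Stability in this case.** On a regular instance, $M=\Lambda X^*\mathsf A_2X$ with $\Lambda=\operatorname{diag}(c\alpha I,\beta I)$. This is similar to $\Lambda^{1/2}X^*\mathsf A_2X\Lambda^{1/2}$, whose symmetric part is positive definite. So $M$ is stable, which also excludes alternative 2. ∎

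### A.6 Proof of Theorem 3.4

**Part (a).** Let $\mathcal G=\mathcal F+\mathcal R$ and $\varepsilon=\hat V-V^\pi$. The equilibrium equations for $(\hat V,C)\in\mathcal G\times\mathcal R$ are
$$\Pi_{\mathcal G}(C-A\varepsilon)=0,\qquad\Pi_{\mathcal R}\,\varepsilon=0.$$
This is a square linear system. A solution $(v,h)$ of its homogeneous version satisfies $\langle v,Av\rangle=\langle v,h\rangle=0$. So $v=0$ by (8), and then $h=0$. The system therefore has a unique solution, and $\xi^\star$ is unique because $\Psi$ is injective.

Now put $v=\Pi_{\mathcal G}\varepsilon$. Since $v\perp\mathcal R$, we have $\langle v,A\varepsilon\rangle=\langle v,C\rangle=0$. By (8), $\|v\|^2=\langle v,\varepsilon\rangle\le\rho\|v\|\|\varepsilon\|$. Hence
$$\operatorname{dist}(V^\pi,\mathcal G)^2=\|\varepsilon\|^2-\|v\|^2\ge(1-\rho^2)\|\varepsilon\|^2.$$

**Part (b).** The assumptions give $\|X\|,\|\Psi\|,\mu,c_0\le1$ and $\beta=\alpha/K\le\alpha$. Condition on the current iterate. Put $v=V_w-\hat V$ and $h=C_\xi-C_{\xi^\star}$, and write the updates as $w^+=w+\alpha g$ and $\xi^+=\xi+\beta j$. The equilibrium equations give
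$$\mathbb Eg=X^*(h-Av),\qquad\mathbb Ej=-\Psi^*v.$$

For the second moments, note that
$$\hat A^\lambda(V_w)-\hat A^\lambda(\hat V)=-v(s_0)+\gamma(1-\lambda)\sum_{\ell\ge0}(\gamma\lambda)^\ell v(s_{\ell+1}).$$
By stationarity and Minkowski's inequality, this has root mean square at most $2\|v\|$. In particular $\|Av\|\le2\|v\|$. It follows that
$$\mathbb E\|g\|_2^2\le3\big(\sigma_\lambda^2+\|h\|^2+4\|v\|^2\big),\qquad\mathbb E\|j\|_2^2\le2\big(\sigma_{\rm MC}^2+\|v\|^2\big),$$
and so
$$\mathcal N:=\alpha\mathbb E\|g\|_2^2+\beta\mathbb E\|j\|_2^2\le3\alpha\sigma_\lambda^2+2\beta\sigma_{\rm MC}^2+3\alpha\|h\|^2+14\alpha\|v\|^2.\tag{14}$$

Let $\mathcal E=\|w-w^\star\|_2^2/\alpha+\|\xi-\xi^\star\|_2^2/\beta$. The coupling terms cancel in its drift:
$$\mathbb E\mathcal E^+-\mathcal E=2\langle v,h-Av\rangle-2\langle h,v\rangle+\mathcal N\le-2c_0\|v\|^2+\mathcal N.\tag{15}$$

To absorb the $\|h\|^2$ term in (14), we use a cross term. Its drift is
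$$\mathbb E\langle v^+,h^+\rangle-\langle v,h\rangle=\alpha\langle X^*(h-Av),X^*h\rangle-\beta\|\Psi^*v\|_2^2+\alpha\beta\,\mathbb E\langle Xg,\Psi j\rangle.$$
Since $h\in\mathcal R$, we have $\|X^*h\|_2^2\ge\|\Psi^*h\|_2^2\ge\mu\|h\|^2$. By Young's inequality, the first term is at least $\frac{\alpha\mu}2\|h\|^2-2\alpha\|v\|^2$. The second is at least $-\alpha\|v\|^2$. The third is at least $-\frac12\sqrt{\alpha\beta}\,\mathcal N\ge-\frac\alpha2\mathcal N$. Thus
$$\mathbb E\langle v^+,h^+\rangle-\langle v,h\rangle\ge\frac{\alpha\mu}2\|h\|^2-3\alpha\|v\|^2-\frac\alpha2\mathcal N.\tag{16}$$

Define $\mathcal L=\mathcal E-(9/\mu)\langle v,h\rangle$. We have $|\langle v,h\rangle|\le\frac\alpha2\mathcal E$ and $9\alpha/(2\mu)\le0.1$, so $0\le\mathcal L\le1.1\,\mathcal E$. Combining (14)–(16),
$$\begin{aligned}\mathbb E\mathcal L^+-\mathcal L&\le-2c_0\|v\|^2+\tfrac32\mathcal N-\tfrac92\alpha\|h\|^2+\frac{27\alpha}\mu\|v\|^2\\&\le-\Big(2c_0-21\alpha-\frac{27\alpha}\mu\Big)\|v\|^2+4.5\,\alpha\sigma_\lambda^2+3\beta\sigma_{\rm MC}^2\\&\le-c_0\|v\|^2+4.5\,\alpha\sigma_\lambda^2+3\beta\sigma_{\rm MC}^2.\end{aligned}$$
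The last step uses $48\alpha/\mu\le c_0$. Take expectations, sum over $k<n$, and divide by $c_0n$. Since $\mathcal L_n\ge0$ and $\mathcal L_0\le1.1\,\mathcal E_0$, the stated bound follows. ∎
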